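# Divergence of structured Hermite kernel surrogates for the value function of high-dimensional optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehring and Haasdonk approximate value functions by greedy Hermite kernel interpolation along optimal trajectories. They prove convergence of the plain interpolant. They also propose a structured surrogate, which is non-negative, vanishes in the target state and corrects the quadratic Riccati approximation. We determine how far the convergence theory extends to this surrogate, for their $C^4$ Wendland kernel and for smooth problems whose linearized closed loop has real negative eigenvalues. Let the value function differ from a positive definite quadratic form by $O(|x|^p)$. For $p\ge6$, both finite-horizon error estimates remain valid. For $p=3,4,5$ and every sufficiently large dimension, we construct a polynomial problem on which the method diverges. With complete trajectories as data and any fixed exploration tolerance, the feedback error along optimal trajectories tends to infinity as the training tolerance $\epsilon$ tends to zero. The worst-case exponent of the error growth in $1/\epsilon$ near the target state, taken over all such problems and dimensions, is exactly $(11-2p)/(p-1)$.

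## 1 Introduction

Optimal feedback laws for nonlinear systems can rarely be computed exactly, so one needs approximations that become reliable when their tolerances are reduced. We study this requirement for the optimal control problem (OCP)
$$
\min_{\mathbf u}\int_0^\infty r(\mathbf x)+\mathbf u^\top R\,\mathbf u\,dt\quad\text{subject to}\quad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x_0\in\mathbb R^N. \tag{1}
$$
Here $N\ge2$, $f(0)=0$, and both $r$ and $R$ are positive definite. The optimal cost is the value function (VF) $v$, whose gradient determines the optimal feedback.

Data-based methods fit $v$ to values and gradients collected along open-loop solutions, for example with sparse polynomials [2] or neural networks [10]. Ehring and Haasdonk [6] use a greedy Hermite kernel interpolant. On finite horizons, they bound its error along all optimal trajectories from a compact set of initial states, as well as the error of the controlled trajectories [6, Theorems 5 and 6]. Both bounds are linear in the tolerances. They also introduce and test the *structured surrogate*
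$$
s=(\sqrt q+G)^2,\qquad q(x)=x^\top Qx, \tag{2}
$$
where $Q$ solves the algebraic Riccati equation and $G$ is a kernel correction. Their two theorems do not cover (2).

Later and related work does not appear to close this gap. The convergence results of [5] concern a different scheme, based on collocation. The rates for greedy interpolation in [7, 16] require a target in the reproducing kernel Hilbert space (RKHS). The target $\sqrt v-\sqrt q$ of the correction, however, is usually singular at the origin. The estimates in [11] admit rougher targets, but depend on the mesh ratio of centers that fill a domain. Universal approximation is known for non-negative kernel models [8] and for networks that contain the Riccati feedback [10]. It does not say what a given interpolation algorithm returns. Finally, the lower bounds in [13] show that small errors of a learned feedback can be amplified in closed loop. In our examples the error is already unbounded on the optimal trajectories.

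We show that the behavior of (2) is governed by the order $p$ in $v-q=O(|x|^p)$. All results refer to smooth problems with a real, stable closed-loop spectrum (Assumption 1) and to the kernel of [6].

- For $p\ge6$, both estimates of [6] hold for (2) (Theorem 3).
- For $p=3,4,5$ and fixed training trajectories, the error on bounded sets is $O(\epsilon^{-2\kappa_p})$ (Theorem 4). Here $\epsilon$ is the training tolerance and
$$
\kappa_p:=\frac{11/2-p}{p-1},\qquad \kappa_3=\tfrac54,\quad\kappa_4=\tfrac12,\quad\kappa_5=\tfrac18 .
$$
- This exponent is optimal. For each $\kappa'<\kappa_p$ and all large $N$, there is a polynomial problem with the following behavior at every fixed exploration tolerance. For small $\epsilon$, every run of the method has an error of at least $\epsilon^{-2\kappa'}$ near the origin, and a gradient error of at least $\epsilon^{-\kappa'}$ on optimal trajectories (Theorem 10).

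The third statement is the main result. It uses the fact, familiar from flat limits of kernels [14], that polynomials cost almost no RKHS norm on small scales. Along one trajectory, the data for $G$ behave like a fractional power. In high dimension, many quadratic monomials restrict to other fractional powers, and together they can imitate the data. The minimum-norm interpolant exploits this with very large coefficients, whose contributions are small on the training trajectories but not elsewhere.

Section 2 fixes the control setting, and Section 3 describes the surrogate. The upper bounds are proved in Section 4 and the divergence in Section 5. Section 6 concludes.

## 2 Background on optimal control

### Optimal feedback and order of contact

For a smooth VF, the optimal feedback is $-\frac12R^{-1}g^\top\nabla v$. We write $h:=f-\frac12gR^{-1}g^\top\nabla v$ for the closed-loop field and $\mathbf x^*(t;x_0)$ for its flow. Replacing $v$ by a surrogate $s$ gives the flow $\mathbf x_s(t;x_0)$.

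**Assumption 1** (order $p\ge3$). The functions $f,g,v$ are $C^\infty$. The VF is positive away from $0$ and radially unbounded, and $v=q+O(|x|^p)$ at $0$ with $Q$ positive definite. The trajectories $\mathbf x^*$ are optimal and tend to $0$. The eigenvalues of $Dh(0)$ are real and negative.

Note that $p=3$ holds for every smooth VF with quadratic part $q$, whereas larger values of $p$ require Taylor terms to vanish.

### Data from open-loop solutions

Let $\mathcal A$ be a compact set of initial states. The closure $\mathcal T(\mathcal A)$ of the union of its optimal trajectories is compact, since $v$ decreases along them. The data are generated as in [6].

**Algorithm 1** (exploration). Start with $\mathcal D=\{0\}$. Select a point of $\mathcal A$ farthest from $\mathcal D$ and add its complete optimal trajectory to $\mathcal D$. Repeat until the selected distance is at most $\epsilon_d$.

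The output $\mathcal D$ consists of $0$ and finitely many trajectories. Every point of $\mathcal A$ lies within $\epsilon_d$ of it.

## 3 On structured Hermite kernel surrogates

Constants $C_*,c_*>0$ may depend on the problem, the dimension, the kernel, $\mathcal D$ and the time horizon. They never depend on $\epsilon$, on the centers or on the scale $\rho$ used below.

### The kernel

Put $\tau=(N+5)/2$ and $J=N+3$. We write $w(x)=\int\hat w(\xi)e^{i\langle x,\xi\rangle}d\xi$.

**Assumption 2.** The function $\Phi$ is radial, $\hat\Phi$ is continuous and positive, and there is $A>0$ with $A\le|\xi|^{2\tau}\hat\Phi(\xi)\le2A$ for all large $|\xi|$.

This is assumed throughout. It holds for the Matérn kernel of order $5/2$. It also holds for the Wendland kernel of [6], with any width. Indeed, positivity is contained in [15, Theorem 10.35]. By [3, Theorem 1], $|\xi|^{2\tau}\hat\Phi$ has a positive limit for even $N$. For odd $N$, it asymptotically oscillates around a positive constant with relative amplitude $2^{1-\tau}\le1/4$.

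The RKHS of $\Phi(x-x')$ is $H^\tau(\mathbb R^N)$, with the equivalent norm $\|w\|_\Phi^2=\int|\hat w|^2/\hat\Phi$. Rescaling gives the following estimate for smooth $w$ supported in $\{|x|\le L\rho\}$, where $\rho\le2$ and $L$ is fixed:
$$
|\partial^\alpha w|\le\rho^{5/2-|\alpha|}\ \text{ for }|\alpha|\le J\quad\Longrightarrow\quad\|w\|_\Phi\le C_*. \tag{3}
$$

Interpolants do not change when $\Phi$ is multiplied by a constant. We may therefore normalize so that
$$
A\int_{\mathbb R^{N-1}}\frac{d\zeta}{(1+|\zeta|^2)^{\tau}}=1,\qquad\text{and then}\qquad A\int_{\mathbb R^{N-1}}\frac{\zeta_j^2\,d\zeta}{(1+|\zeta|^2)^{\tau}}=\frac14 . \tag{4}
$$
For the second identity, call its left side $I$. Integration by parts gives $(N+3)I=1+(N-1)I$.

The correction uses the kernel $\langle x,x'\rangle^2\Phi(x-x')$. By the rule for sums of kernels [1], its RKHS $\mathcal H$ consists of the functions
$$
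G=\sum_{i,j}x_ix_jw_{ij},\qquad\|G\|^2=\min\sum_{i,j}\|w_{ij}\|_\Phi^2, \tag{5}
$$
where the minimum runs over all such representations.

### The surrogate and its centers

Let $\psi:=\sqrt v-\sqrt q$. For finitely many nonzero centers, the correction $G$ in (2) is the element of $\mathcal H$ of least norm whose values and gradients agree with those of $\psi$ at the centers. This is the kernel expansion defined by the linear system in [6]. It exists because $\mathcal H\supset C_c^\infty(\mathbb R^N\setminus\{0\})$. Put
$$
\operatorname{err}(x):=|s(x)-v(x)|+|\nabla s(x)-\nabla v(x)| .
$$
This function is continuous and vanishes at $0$ and at the centers.

**Algorithm 2** (greedy Hermite interpolation). Start without centers and with $G=0$. While $\max_{\mathcal D}\operatorname{err}>\epsilon$, add a maximizer to the centers and recompute $G$.

Ties may be broken arbitrarily in both algorithms. Starting from $s=0$ instead would only prescribe a first center away from the origin, which affects none of the proofs.

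### Two estimates in the RKHS

The second part of the next lemma is uniform in the dimension, which will be essential.

**Lemma 1.** *For every $G\in\mathcal H$ there is a polynomial $P_G$ with terms of degrees $2,3,4$ and coefficients bounded by $C_*\|G\|$ such that, on bounded sets,*
$$
|G-P_G|+|x|\,|\nabla(G-P_G)|\le C_*\|G\|\,|x|^{9/2}. \tag{6}
$$
*Moreover, there are an absolute constant $C$ and a kernel-dependent $t_0>0$ such that*
$$
|\partial_e(G-P_G)(x)|\le C\|G\|\,|x|^{7/2} \tag{7}
$$
*for $|x|\le2t_0$ and all unit vectors $e\perp x$.*

*Proof.* In a minimal representation (5), replace each $w_{ij}$ by its second-order Taylor polynomial at $0$. This defines $P_G$, and (6) follows from the embedding $H^\tau\subset C^{2,1/2}$.

Let $\mathcal Rw$ denote the Taylor remainder of $w$. By radial symmetry, we may take $x=|x|e_1$ and $e=e_2$. The functionals $w\mapsto\mathcal Rw(x)$ and $w\mapsto\partial_e\mathcal Rw(x)$ have the squared norms
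$$
\int\big|e^{i\sigma}-1-i\sigma+\tfrac12\sigma^2\big|^2\hat\Phi\,d\xi\quad\text{and}\quad\int\xi_2^2\,|e^{i\sigma}-1-i\sigma|^2\hat\Phi\,d\xi,\qquad\sigma=|x|\xi_1 .
$$
Bounded frequencies contribute at most $C_*|x|^6$ and $C_*|x|^4$. For the others, use $\hat\Phi\le2A|\xi|^{-2\tau}$ and substitute $\xi=\xi_1(1,\zeta)$. By (4), they contribute at most
$$
2|x|^5\int_{\mathbb R}\frac{|e^{i\sigma}-1-i\sigma+\frac12\sigma^2|^2}{\sigma^6}d\sigma\quad\text{and}\quad\frac{|x|^3}2\int_{\mathbb R}\frac{|e^{i\sigma}-1-i\sigma|^2}{\sigma^4}d\sigma .
$$
Both integrals are finite. Differentiating $G-P_G=\sum x_ix_j\mathcal Rw_{ij}$ and applying the Cauchy–Schwarz inequality gives (7). ∎

**Lemma 2.** *Let Assumption 1 hold, and let all centers lie in $\mathcal T(\mathcal A)\cap\{|x|\ge\rho\}$ with $0<\rho\le1$. Then*
$$
\|G\|\le C_*\rho^{p-11/2}\quad(p\le5),\qquad\|G\|\le C_*\quad(p\ge6).
$$
*On every fixed ball, $s$ and $\nabla s$ have Lipschitz constants at most $C_*(1+\|G\|)^2$. These constants do not depend on $\mathcal D$.*

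*Proof.* Since $\psi=(v-q)/(\sqrt v+\sqrt q)$, we have $|\partial^\alpha\psi|\le C_*|x|^{p-1-|\alpha|}$ on bounded sets. Cut $\psi$ off outside a ball containing $\mathcal T(\mathcal A)$, and split it smoothly into pieces $\psi_k$ supported where $|x|\asymp2^{-k}$. Writing $\psi_k=\sum_ix_i^2\,\psi_k/|x|^2$, we obtain $\|\psi_k\|\le C_*2^{-k(p-11/2)}$ from (3). The pieces that meet $\{|x|\ge\rho\}$ add up to an interpolant, so minimality bounds $\|G\|$.

By (5), $|\partial^\alpha G|\le C_*\|G\||x|^{2-|\alpha|}$ for $|\alpha|\le2$. Hence $s=q+2\sqrt q\,G+G^2$ is $C^1$, and its second derivatives away from $0$ are bounded by $C_*(1+\|G\|)^2$. ∎

Note that Algorithm 2 terminates whenever $\|G\|$ stays bounded during the run. In that case $\operatorname{err}$ is uniformly Lipschitz, so the centers are uniformly separated in the compact set $\mathcal D$.

## 4 Two upper bounds for the structured surrogate

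For a high order of contact, the arguments of [6] carry over.

**Theorem 3.** *Let Assumption 1 hold with $p\ge6$. Then Algorithm 2 terminates. For every $T>0$ there is $C_T$, independent of the tolerances, such that*
$$
\max_{[0,T]\times\mathcal A}\operatorname{err}(\mathbf x^*(t;x_0))\le C_T\epsilon_d+\epsilon. \tag{8}
$$
*For sufficiently small tolerances, also $\max_{[0,T]\times\mathcal A}|\mathbf x^*-\mathbf x_s|\le C_T(\epsilon_d+\epsilon)$.*

*Proof.* Lemma 2 gives termination. It also gives uniform Lipschitz bounds for $\operatorname{err}$ and for the surrogate closed-loop field, on a ball containing the unit neighborhood of $\mathcal T(\mathcal A)$.

The set $\mathcal D$ is forward invariant. By Grönwall's inequality, $\mathbf x^*(t;x_0)$ is therefore within $C_T\epsilon_d$ of $\mathcal D$ for $t\le T$. Since $\operatorname{err}\le\epsilon$ on $\mathcal D$, this proves (8). The two closed-loop fields thus differ by at most $C_T(\epsilon_d+\epsilon)$ along $\mathbf x^*$. A second use of Grönwall's inequality bounds $|\mathbf x^*-\mathbf x_s|$ as long as this distance is below one. For small tolerances, this covers $[0,T]$. ∎

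For $p\le5$, the growth of $\|G\|$ is limited by how closely the greedy centers can approach the origin.

**Theorem 4.** *Let Assumption 1 hold with $p\in\{3,4,5\}$, and fix an output $\mathcal D$ of Algorithm 1. Then Algorithm 2 terminates for every $\epsilon\in(0,1]$, and*
$$
\|G\|\le C_*\epsilon^{-\kappa_p},\qquad\operatorname{err}\le C_*\epsilon^{-2\kappa_p}\quad\text{on every fixed bounded set.}
$$

*Proof.* We claim that $\operatorname{err}(x)\le C_*|x|^{p-1}$ whenever $x$ is selected and no earlier center has smaller norm. All centers then have norm at least $c_*\epsilon^{1/(p-1)}$, and the theorem follows from Lemma 2.

Suppose the claim fails. Then there are such selections $x_k$, with current corrections $G_k$ and $\rho_k=|x_k|$, for which $\operatorname{err}_k(x_k)/\rho_k^{p-1}\to\infty$. By Lemma 2, $\|G_k\|\le C_*\rho_k^{p-11/2}$ and $\rho_k\to0$. We pass to subsequences freely. In particular, $x_k=\mathbf x(t_k)$ on a single trajectory, with $t_k\to\infty$.

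Taylor expansion of $h$ and repeated variation of constants expand $\mathbf x(t)$, to any exponential order, in terms $t^je^{-\nu t}$. The exponents are real by Assumption 1. The expansion is nonzero, because a nonzero solution cannot decay faster than exponentially. Thus $\mathbf x=\mathbf X+O(|\mathbf x|^4)$, where $\mathbf X$ is a finite sum of such terms with least exponent $\mu>0$. For some unit vector $c$,
$$
\mathbf x(t_k-u)/\rho_k\to e^{\mu u}c
$$
locally uniformly in $u\ge0$. By the differential equation, the derivatives converge as well.

Put $a_k(u)=G_k(\mathbf x(t_k-u))/\rho_k$ and $b_k(u)=\nabla G_k(\mathbf x(t_k-u))$. By (6), up to locally uniform errors $O(\rho_k^{p-2})$, they lie in fixed finite-dimensional spaces spanned by functions $u^je^{\nu u}$. Here $\nu\ge2\mu$ for $a_k$, and $\nu\ge\mu$ for $b_k$. Along the trajectory,
$$
Y_k:=\frac{\nabla(s_k-v)}{2\rho_k}=\Big(\frac{\sqrt q}{\rho_k}+a_k\Big)b_k+a_k\nabla\sqrt q+O(\rho_k^{p-2}).
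$$
The trajectory from $x_k$ to $0$ has length $O(\rho_k)$, and $x_k$ maximizes the error on $\mathcal D$. Hence $|s_k-v|(x_k)\le C_*\rho_k\operatorname{err}_k(x_k)$, so the gradient part dominates $\operatorname{err}_k(x_k)$. For large $k$ we obtain
$$
|Y_k(u)|\le2|Y_k(0)|\quad(0\le u\le t_k),\qquad|Y_k(0)|/\rho_k^{p-2}\to\infty. \tag{9}
$$

Consequently, $B_k:=\max_{[0,1]}(|a_k|+|b_k|)$ satisfies $B_k/\rho_k^{p-2}\to\infty$. Thus $(a_k,b_k)/B_k$ converges locally uniformly to a nonzero pair $(a,b)$ in the spaces above. The chain rule gives $a'=\mu e^{\mu u}\langle b,c\rangle$, so $b\neq0$. We now use that a bounded exponential polynomial on $[0,\infty)$ with positive real exponents must vanish.

If $A_k:=\max_{[0,1]}|a_k|\to\infty$, then $a_k/A_k\to\tilde a\neq0$. Hence $Y_k/(A_kB_k)\to\tilde ab\ne0$, which contradicts (9).

Otherwise $a_k\to a_\infty$. With $\ell(u)=\sqrt{q(c)}\,e^{\mu u}$, the limit of $Y_k/B_k$ is bounded by (9), and so
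$$
(\ell+a_\infty)b+a\,\nabla\sqrt q(c)=0 .
$$
Taking the inner product with $\mu e^{\mu u}c$ gives $(\ell+a_\infty)a'+\mu\ell a=0$. If $a\ne0$, then $a'/a$ has a positive limit as $u\to\infty$, while $1+a_\infty/\ell$ tends to $1$ or $\pm\infty$. This is incompatible with the last identity. Hence $a=0$. Since $\ell+a_\infty\not\equiv0$, it follows that $b=0$, again a contradiction. ∎

## 5 A divergent academic model problem

### The model problem

Fix $p\in\{3,4,5\}$, $\lambda\in(1,9/8)$ and an integer $K\ge7$. For a large integer $M$, put
$$
\beta=(p-1)\lambda-1,\quad b=\tfrac72-\beta,\quad n=KM,\quad d=\frac bn,\quad m=\frac9{2d},\quad\eta=e^{-M/K}.
$$
Then $0<b<5/2$, $Md=b/K<1/2$ and $m\ge12M$.

In this section, **$C$ and $O(\cdot)$ depend only on $p,\lambda,K$, and not on $M$.** The notation $o(1)$ and the phrase "small $\rho$" refer to $\rho\to0$ with $M$, the kernel and $\mathcal D$ fixed.

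The dimension is $N=M+5$, and the state is $x=(x_1,x_2,x_3,x_4,y,z_1,\dots,z_M)$. Let
$$
\Lambda=\operatorname{diag}(1,\lambda,\mu,2\mu,1,\alpha_1,\dots,\alpha_M),\qquad\mu=\frac1{J+1},\qquad\alpha_j=\tfrac72-jd .
$$
We prescribe the VF and solve for the running cost, as in inverse optimal control [9]. With $v_p=yx_2^{p-1}$ and $\vartheta=C_1(1+|x|^2)^{2p-2}$, define
$$
\begin{gathered}
v=|x|^2+v_p+v_p^2,\qquad g=R=I,\\
f=-\vartheta\Lambda x+\tfrac12\nabla v,\qquad r=\vartheta\langle\nabla v,\Lambda x\rangle-\tfrac14|\nabla v|^2 .
\end{gathered}\tag{10}
$$

**Proposition 5.** *For sufficiently large $C_1\ge1$, the polynomial OCP given by (10) has $r\ge|x|^2$, value function $v$ and closed loop $h=-\vartheta\Lambda x$. It satisfies Assumption 1 with order $p$ and $Q=I$.*

*Proof.* We have
$$
\langle\nabla v,\Lambda x\rangle=2\langle x,\Lambda x\rangle+(\beta+2)(v_p+2v_p^2),\qquad\beta+2\le\tfrac{11}2 .
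$$
Put $\varrho^2=y^2+x_2^2$. Then $v_p+2v_p^2\ge-\varrho^2/3$. For $\varrho\le2/3$ this follows from $|v_p|\le\varrho^3/2$, and otherwise from $v_p+2v_p^2\ge-1/8$. Since $11/6<2$, we get $\langle\nabla v,\Lambda x\rangle\ge c_*|x|^2$. Integration along $e^{-t\Lambda}x$ gives $v\ge c_*|x|^2$. Also $|\nabla v|^2\le C_*|x|^2(1+|x|^2)^{2p-2}$, so $r\ge|x|^2$ for large $C_1$.

Along any controlled trajectory,
$$
r+|\mathbf u|^2+\tfrac d{dt}v=|\mathbf u+\tfrac12\nabla v|^2 .
$$
Finite cost forces $\liminf|\mathbf x(t)|=0$. The cost is therefore at least $v(x_0)$, with equality exactly for $\mathbf u=-\frac12\nabla v$. The remaining properties follow from (10). ∎

The set of initial states consists of a point and a segment:
$$
\begin{gathered}
\mathcal A=\{a\}\cup\{\sigma a':0\le\sigma\le1\},\\
a=(1,1,0,0,0,1,\dots,1),\qquad a'=\tfrac12(0,0,1,1,0,1,\dots,1).
\end{gathered}\tag{11}
$$
The optimal trajectories follow the orbits of $e^{-t\Lambda}$, and Algorithm 1 selects $a$ first. For every $\epsilon_d$, the set $\mathcal D$ thus consists of $0$, the *main trajectory*
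$$
\gamma(t)=(t,t^\lambda,0,0,0,t^{\alpha_1},\dots,t^{\alpha_M}),\qquad0<t\le1,
$$
and finitely many *side trajectories*, which start on the segment.

All of $\mathcal T(\mathcal A)$ lies in $\{y=0\}$, where $\psi=0$ and $\partial_y\psi=x_2^{p-1}/(2|x|)$. The reflection $y\mapsto-y$ is an isometry of $\mathcal H$. By uniqueness, every correction $G$ is therefore odd in $y$. It follows that
$$
s=v\quad\text{and}\quad\operatorname{err}=|\nabla(s-v)|=2|x|\,|\partial_y(G-\psi)|\qquad\text{on }\{y=0\}. \tag{12}
$$
Moreover, $\|G\|\le\|\tilde G\|$ for every $\tilde G\in\mathcal H$ with $\partial_y\tilde G=\partial_y\psi$ at the centers, because the odd part of $\tilde G$ is an interpolant.

The data $\partial_y\psi$ vanish on the side trajectories. On the main trajectory, they are
$$
\varphi(t):=\partial_y\psi(\gamma(t))=\tfrac12t^\beta\Big(1+t^{2\lambda-2}+\sum_jt^{2\alpha_j-2}\Big)^{-1/2}. \tag{13}
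$$

### Two estimates for polynomials

The first estimate is a form of the approximation of monomials by Newman and Rivlin [12].

**Lemma 6.** *There is a polynomial $\Pi(X)=\sum_{j=1}^M\pi_jX^j$ such that $F(u):=e^{-bu}-\Pi(e^{-du})$ satisfies*
$$
|F|+|F'|+|F''|\le Cn^4\eta\,e^{-du}\qquad(u\ge0).
$$

*Proof.* For $X=\cos^2\theta$, we have $X^n=4^{-n}\sum_{|k|\le n}\binom{2n}{n+k}e^{2ik\theta}$. The terms with $|k|\le M$ form a polynomial of degree at most $M$ in $X$. By Hoeffding's inequality, the other coefficients sum to at most $2e^{-M^2/n}=2\eta$. Removing the constant term gives $\Pi$ with $|X^n-\Pi|\le4\eta$ on $[0,1]$.

Markov's inequality bounds the first two derivatives of $X^n-\Pi$ by $Cn^4\eta$. This polynomial vanishes at $0$, so the claim follows with $X=e^{-du}$. ∎

In the second estimate, the size of the constant $3$ matters for the final proof.

**Lemma 7.** *There is an absolute constant $c_1\in(0,3]$ with the following property. If $Z$ is a polynomial of degree at most $M$ and $|Z(X)|\le X^m+e^{-3M^2/m}$ on $[0,1]$, then $|Z|\le2e^{-c_1M^2/m}$ on $[0,1]$.*

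*Proof.* Put $\theta_0=\sqrt3M/m$, $B=3M^2/m$ and $U(\zeta)=\frac12Z(\cos^2(\theta_0\zeta))$. This entire function has exponential type at most $2B/\sqrt3$ and is bounded by $1$ on $\mathbb R$. Since $\cos^2\theta\le e^{-\theta^2}$ for $|\theta|\le\pi/2$,
$$
|U(\sigma)|\le e^{-B\min(\sigma^2,1)}\qquad\text{for real }|\sigma|\le\pi/(2\theta_0). \tag{14}
$$
This range contains $[-10,10]$, because $m\ge12M$. The Poisson inequality for functions of exponential type that are bounded on the real line [4, Chapter 6] gives, for $\zeta_2\neq0$,
$$
\log|U(\zeta_1+i\zeta_2)|\le B|\zeta_2|\Big(\frac2{\sqrt3}-\frac1\pi\int_{-10}^{10}\frac{\min(\sigma^2,1)}{(\sigma-\zeta_1)^2+\zeta_2^2}\,d\sigma\Big).
$$
At $\zeta=0$, the bracket equals $2/\sqrt3-3.8/\pi<-1/20$. By Fatou's lemma, it is at most $-1/25$ on a disc $|\zeta|\le2r_0$, with an absolute $r_0\in(0,1)$.

Apply subharmonicity on circles of radius $r_0$. This yields $\log|U(\sigma)|\le-2r_0B/(25\pi)$ for real $|\sigma|\le r_0$. On the rest of its range, (14) gives $\log|U|\le-r_0^2B$. These values of $\sigma$ cover all $X\in[0,1]$. ∎

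### An interpolant of small norm

The natural cost of interpolating (13) down to the scale $\rho$ is $\rho^{-b}$. The monomials $yz_j$ reduce it by a factor that is exponentially small in $M$.

**Lemma 8.** *There is $\Gamma=Cn^5\eta$, with $C\ge1$, such that the following holds for small $\rho$. If the centers lie in $\mathcal D$ and none of them is $\gamma(t)$ with $t<\rho$, then $\|G\|\le\Gamma\rho^{-b}$.*

*Proof.* We construct $\tilde G$ with $\partial_y\tilde G=0$ on the side trajectories and $\partial_y\tilde G(\gamma(t))=\varphi(t)$ for $2\rho\le t\le1$. Replacing $\rho$ by $\rho/2$ afterwards only changes $C$. We use the formulas for $\gamma$ and $\varphi$ also for $t>1$.

*Step 1: the monomials.* On each side trajectory, $x_4/x_3^2$ and $z_j/x_3^{\alpha_j/\mu}$ are constant, and the first constant distinguishes these trajectories. Hence there is $\theta_j\in C_c^\infty(\mathbb R)$ with $z_j=x_3^{\alpha_j/\mu}\theta_j(x_4/x_3^2)$ on all of them.

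Let $\Xi_j=x_3^{\alpha_j/\mu-2}\theta_j(x_4/x_3^2)$ for $x_3>0$, and $\Xi_j=0$ otherwise. Each derivative costs at most a factor $x_3^{-2}$, and $\alpha_j/\mu\ge3J+3$. Thus $\Xi_j\in C^J$. After a smooth cutoff outside a large ball,
$$
W_j:=yz_j-x_3^2\,y\,\Xi_j
$$
belongs to $\mathcal H$. Its $y$-derivative is $t^{\alpha_j}$ at $\gamma(t)$ and zero on the side trajectories.

*Step 2: a rough extension.* For a smooth function $e$, put
$$
[e]:=\max_{k\le J}\ \sup_{1\le\sigma\le4/\rho}\sigma^{k-3/2+d/2}|e^{(k)}(\sigma)| .
$$
There is $w$ with
$$
\partial_yw(\gamma(\rho\sigma))=\rho^{3/2}e(\sigma)\quad(2\le\sigma\le1/\rho),\qquad\|w\|_\Phi\le C_*[e]. \tag{15}
$$
To see this, let $\chi\in C_c^\infty(\frac12,2)$ generate a dyadic partition of unity, and let $\chi_0\in C_c^\infty(\mathbb R^N)$ equal one on a large ball. For $k\ge1$ with $\rho_k:=2^k\rho\le2$, take
$$
w_k=\rho^{3/2}\,y\,e(x_1/\rho)\,\chi(x_1/\rho_k)\,\chi_0(x/\rho_k).
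$$
By (3), $\|w_k\|_\Phi\le C_*2^{-kd/2}[e]$. The sum of the $w_k$ satisfies (15).

*Step 3: splitting the data.* With $t=\rho\sigma$ and $\Theta(\sigma)=\frac12\sigma^{3/2}F(\log\sigma)$,
$$
\rho^b\varphi(t)=\tfrac12\sum_j\pi_j\rho^{jd}t^{\alpha_j}+t^2\rho^{3/2}\big(\Theta(\sigma)+e_\rho(\sigma)\big), \tag{16}
$$
where $e_\rho(\sigma)=\rho^{b-3/2}t^{-2}(\varphi(t)-\frac12t^\beta)$. By (13),
$$
[e_\rho]\le C_*\sup_{1\le\sigma\le4/\rho}\sigma^{d/2-b}(\rho\sigma)^{2\lambda-2}=o(1).
$$

Let $\Theta_0$ be $\Theta$ times a fixed cutoff that is $0$ for $\sigma\le1$ and $1$ for $\sigma\ge2$. Fix an even cutoff $0\le\chi_1\le1$ that equals one near $0$, and put $\Theta_1=\Theta_0\,\chi_1(\cdot/S)$. Then $[\Theta_0-\Theta_1]\le C_*S^{-d/2}$. Lemma 6 gives $|\Theta_1''|\le Cn^4\eta\,\sigma^{-1/2-d}$, and so $\|\Theta_1''\|_{L^2}\le Cn^5\eta$ uniformly in $S\ge1$.

Next, remove the low frequencies by setting $\hat\Theta_2=(1-\chi_1(S'\,\cdot))\hat\Theta_1$. This does not increase the $L^2$ norm of the second derivative. The difference $\Theta_1-\Theta_2$ is the convolution of $\Theta_1\in C_c^\infty$ with $S'^{-1}\chi_2(\cdot/S')$, for a fixed Schwartz function $\chi_2$. Hence $[\Theta_1-\Theta_2]\to0$ as $S'\to\infty$, uniformly in $\rho$.

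We fix $S$ and then $S'$, independently of $\rho$, such that $C_*[\Theta_0-\Theta_2]\le\eta$ for the constant in (15).

*Step 4: an extension that is uniform in $N$.* Write $x=(x_1,x')$. Let $\zeta_y$ be the component of $\zeta\in\mathbb R^{N-1}$ that corresponds to $y$. By (4), cutting off and renormalizing $4A\zeta_y(1+|\zeta|^2)^{-\tau}$ gives a real $\omega\in C_c^\infty$ with
$$
\int\zeta_y\,\omega\,d\zeta=1,\qquad A^{-1}\int(1+|\zeta|^2)^\tau\omega^2\,d\zeta\le5 .
$$
Define
$$
W(x)=\iint\frac{\hat\Theta_2(\xi_1)}{i\xi_1}\,\omega(\zeta)\,e^{i\xi_1(x_1+\langle\zeta,x'\rangle)}\,d\zeta\,d\xi_1 .
$$
Then $W$ is real and $\partial_yW(\sigma e_1)=\Theta_2(\sigma)$. Its transform
$$
\hat W(\xi)=(i\xi_1)^{-1}|\xi_1|^{1-N}\hat\Theta_2(\xi_1)\,\omega(\xi'/\xi_1)
$$
is a Schwartz function that vanishes near $0$. For small $\rho$, Assumption 2 therefore gives
$$
\|\rho^{5/2}W(\cdot/\rho)\|_\Phi^2\le A^{-1}\int|\xi|^{2\tau}|\hat W|^2d\xi\le5\int\xi_1^4|\hat\Theta_2|^2d\xi_1\le(Cn^5\eta)^2 .
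$$

The vector $\gamma(\rho\sigma)/\rho-\sigma e_1$ is orthogonal to $e_1$. It is bounded, with its first $J$ derivatives, by $C_*\rho^{\lambda-1}\sigma^{7/2}$ for $\sigma\ge1$. Since $W$ is a Schwartz function, $\tilde e_\rho(\sigma):=\Theta_2(\sigma)-\partial_yW(\gamma(\rho\sigma)/\rho)$ satisfies $[\tilde e_\rho]=o(1)$.

Finally, take $w$ from (15) for $e=\Theta_0-\Theta_2+e_\rho+\tilde e_\rho$, and set
$$
\tilde G=\rho^{-b}\Big(\tfrac12\sum_j\pi_j\rho^{jd}W_j+x_1^2\big(\rho^{5/2}W(x/\rho)+w\big)\Big).
$$
By (16), this matches the data on the main trajectory for $t\ge2\rho$. It also matches them on the side trajectories, where $x_1=0$. Its norm is at most $\rho^{-b}(Cn^5\eta+\eta+o(1))$. ∎

### The greedy selection near the target state

The gain in Lemma 8 could be lost if Algorithm 2 placed centers much closer to the origin than the tolerance requires. We now rule this out.

For $G\in\mathcal H$ and a scale $\rho$, define the rescaled residual
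$$
E(u):=\rho^b\,t^{-7/2}\,\partial_y(G-\psi)(\gamma(t)),\qquad t=\rho e^u .
$$
Let $c_j$ be the coefficient of $yz_j$ in $P_G$. Along $\gamma$, the polynomial $\partial_yP_G$ consists of

- multiples of $t^{i+k\lambda}$ with $i,k\ge0$ and $1\le i+k\le3$,
- the terms $c_jt^{\alpha_j}$,
- a remainder bounded by $C_*\|G\|t^4$.

Decrease $t_0\le1$ such that $|\gamma(t)|\le2t$ and $C_*t^{1/2}\le1$ for $t\le t_0$. Then (7) and (13) give, uniformly for $\rho\le t\le t_0$,
$$
E(u)=\sum_{\nu\in\mathcal L}c_\nu'e^{-\nu u}+\sum_{j=1}^Mc_j\rho^{b-jd}e^{-jdu}-\tfrac12e^{-bu}+O(\rho^b\|G\|)+o(1). \tag{17}
$$
Here $\mathcal L=\{\frac72-i-k\lambda:1\le i+k\le3\}\subset(0,\frac52]$ has at most nine elements. It does not contain $b$. Otherwise $(p-1-k)\lambda$ would be a positive integer, which is impossible for $1<\lambda<9/8$.

Let $\mathsf S$ be the shift $u\mapsto u+1$. The difference operator
$$
\Delta:=\prod_{\nu\in\mathcal L}(I-e^\nu\mathsf S)
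$$
removes the first sum in (17), but not $e^{-bu}$. It does not depend on $M$.

**Lemma 9.** *Let $M$ be sufficiently large in terms of $p,\lambda,K$, and let $\rho$ be small. Suppose Algorithm 2 selects $\gamma(\rho)$ and has not yet selected any $\gamma(t)$ with $t<\rho$. Then*
$$
\epsilon<4\Gamma e^{3M^2/m}\rho^{\beta+1}.
$$

*Proof.* Let $G$ be the correction before this selection. Put $E_0=|E(0)|$ and $u_0=\log(t_0/\rho)$, and redefine $E$ as zero for $u>u_0$. Since $\gamma(\rho)$ maximizes the error, (12) gives
$$
\epsilon<4\rho^{\beta+1}E_0,\qquad|E(u)|+|\Delta E(u)|\le CE_0e^{-9u/2}\quad(u\ge0). \tag{18}
$$
Suppose that $E_0\ge\Gamma e^{3M^2/m}$. Lemma 8 gives $\rho^b\|G\|\le\Gamma$, and Lemma 6 allows us to replace $e^{-bu}$ in (17) by $\Pi(e^{-du})$. Thus
$$
\Delta E(u)=Z(e^{-du})+O(\Gamma)\qquad(0\le u\le u_0-9),
$$
where $Z$ has degree at most $M$ and $Z(0)=0$. With (18), this yields
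$$
|Z(X)|\le CE_0\big(X^m+e^{-3M^2/m}\big)\qquad\text{for }e^{-d(u_0-9)}\le X\le1 .
$$
In particular, the coefficients of $Z$ are bounded by $C_*E_0$. Since $Z(0)=0$ and the left endpoint tends to $0$ with $\rho$, the inequality holds on all of $[0,1]$ for small $\rho$.

Lemma 7 now gives $|\Delta E(u)|\le CE_0e^{-c_1M^2/m}$ for $0\le u\le u_0-9$. For larger $u$, the same bound follows from (18) if $\rho$ is small. The geometric mean of this bound and (18), with weights $1/3$ and $2/3$, is
$$
|\Delta E(u)|\le CE_0\,e^{-c_1M^2/(3m)}e^{-3u}.
$$

As $E$ vanishes for large $u$, each factor of $\Delta$ can be inverted by its geometric series. Hence
$$
E_0\le\sum_{k\ge0}(k+1)^9e^{5k/2}|\Delta E(k)|\le CE_0\,e^{-c_1M^2/(3m)} .
$$
This is impossible for large $M$, because $M^2/m=2bM/(9K)$. Thus $E_0<\Gamma e^{3M^2/m}$, and (18) proves the claim. ∎

### The divergence result

**Theorem 10.** *Let $p\in\{3,4,5\}$ and $0<\kappa'<\kappa_p$. There are $\lambda,K$ and $N_0$ such that, in every dimension $N\ge N_0$, the polynomial problem (10)–(11) has the following property.*

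*Take any kernel satisfying Assumption 2, any $\epsilon_d>0$, any output $\mathcal D$ of Algorithm 1, any $T>0$ and any neighborhood $\mathcal N$ of $0$. For all sufficiently small $\epsilon$, every run of Algorithm 2 terminates, and its structured surrogate satisfies*
$$
\max_{[0,T]\times\mathcal A}|\nabla(s-v)(\mathbf x^*(t;x_0))|\ge\epsilon^{-\kappa'},\qquad\sup_{\mathcal N}|s-v|\ge\epsilon^{-2\kappa'} .
$$

*Proof.* Termination follows from Theorem 4. Put $\kappa=b/(\beta+1)$, which tends to $\kappa_p$ as $\lambda\to1$. Choose $\lambda$ and $K$ such that $\kappa(1-2/K)>\kappa'$. Let $G$ be the final correction.

*Step 1: the norm is small.* We show that, for small $\epsilon$,
$$
\|G\|\le\omega_M\,\epsilon^{-\kappa},\qquad\omega_M:=\Gamma\big(4\Gamma e^{3M^2/m}\big)^\kappa . \tag{19}
$$
Fix $\rho_0$ such that Lemmas 8 and 9 apply for $\rho\le\rho_0$. If there is no center $\gamma(t)$ with $t<\rho_0$, then $\|G\|\le\Gamma\rho_0^{-b}$, and (19) holds for small $\epsilon$. Otherwise, apply both lemmas with the smallest such $t$.

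Since $1+\kappa=\frac{9/2}{\beta+1}$ and $3M^2/m=2bM/(3K)$, we have
$$
\omega_M\le Cn^{5(1+\kappa)}\exp\Big(-\frac{M}{K(\beta+1)}\Big(\frac92-\frac{2b^2}3\Big)\Big).
$$
Now $2b^2/3\le25/6<9/2$. Therefore $\omega_M\to0$ as $M\to\infty$.

*Step 2: a Taylor coefficient is large.* Take $\rho=L\epsilon^{1/(\beta+1)}$, with $L$ to be chosen. By (12) and the stopping criterion, $|E|\le L^{-\beta-1}$ on $[0,9]$. By (19), $\rho^b\|G\|\le L^b\omega_M$. Applying $\Delta$ to (17) at $u=0$ gives
$$
\tfrac12\prod_{\nu\in\mathcal L}|1-e^{\nu-b}|\le C\sum_j|c_j|\rho^{b-jd}+CL^{-\beta-1}+CL^b\omega_M+o(1).
$$
The left side is positive and independent of $M$. Choose $L$ so that the second term on the right is at most a quarter of it. Then choose $N_0$ so that Lemma 9 applies and the third term is also at most a quarter of it, for all $M\ge N_0-5$. With $\delta:=Md=b/K$, we obtain for small $\epsilon$
$$
\bar c:=\max_j|c_j|\ge c_*\rho^{\delta-b},\qquad\|G\|\le C_*\rho^{-b}.
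$$
For $\sigma_0:=\rho^{\delta/2}$, this implies
$$
\sigma_0^{5/2}\|G\|=o(\bar c),\qquad\sigma_0^2\,\bar c\ge c_*\rho^{2\delta-b}\ge c_*\epsilon^{-\kappa(1-2/K)} . \tag{20}
$$

*Step 3: the error is large.* Along $e^{-t\Lambda}a'$, the linear part of $\partial_yP_G$ is an exponential sum with the distinct rates $\mu,2\mu,\alpha_1,\dots,\alpha_M$. Its coefficients include the numbers $c_j/2$. By linear independence, its modulus is at least $c_*\bar c$ at some point $\bar x=e^{-t\Lambda}a'$ with $0\le t\le T$. Since $\vartheta\ge1$, every point $\sigma\bar x$ with $0\le\sigma\le1$ is reached by an optimal trajectory from $\sigma a'\in\mathcal A$ within time $T$.

By equivalence of norms on cubic polynomials, there is $\sigma\in[\sigma_0/2,\sigma_0]$ with $|\partial_yP_G(\sigma\bar x)|\ge c_*\sigma_0\bar c$. By (6) and (20), replacing $P_G$ by $G$ causes an error $o(\sigma_0\bar c)$. Moreover, $\partial_y\psi(\sigma\bar x)=0$. Hence (12) gives
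$$
|\nabla(s-v)(\sigma\bar x)|\ge c_*\sigma_0^2\,\bar c .
$$
In the same way, $|P_G|\ge c_*\sigma_0^2\bar c$ at some point of the ball $|x|\le\sigma_0$, and there $|G-P_G|=o(\sigma_0^2\bar c)$. This ball lies in $\mathcal N$ for small $\epsilon$, and (2) gives $|s-v|\ge c_*(\sigma_0^2\bar c)^2$ at that point. Both assertions now follow from (20). ∎

Note that $g=R=I$, so the feedback error is half the gradient error. Also, the VF is a polynomial and therefore belongs to the RKHS of the plain Wendland kernel on every compact set. On this problem, the unstructured surrogate converges by [6, Theorems 5 and 6]. The structured surrogate, trained on the same data, violates (8) for every choice of $C_T$.

## 6 Conclusion

Under Assumptions 1 and 2, the order $p=6$ is the exact threshold for extending the error estimate (8) to the structured surrogate in all dimensions. Below it, the worst-case growth exponents of the error are $5/2$, $1$ and $1/4$ for $p=3,4,5$. The divergence occurs with polynomial data, exact open-loop solutions, exact arithmetic and the correct Riccati matrix. The stopping criterion does not detect it, because the error on the training trajectories tends to zero.

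The lower bound has limitations. It uses a large dimension, which we have not estimated, a specially chosen spectrum, and a set of initial states consisting of a point and a segment. It takes $\epsilon\to0$ with $\epsilon_d$ fixed and with complete trajectories, so it does not conflict with the experiments in [6]. It shows that the feedback law diverges, but makes no claim about the trajectories controlled by that law. It remains open whether smooth examples exist in low dimension, and whether a suitable coupling of the two tolerances restores convergence for $p\le5$.
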